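# The Price of a Free-Lunch Bootstrap: A Trade-off between Memory and Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resampled quasi-Newton algorithm (rQN) of Forneron (2022) obtains a bootstrap draw from one gradient and one Hessian-vector product, but it stores at least as many secant pairs as there are parameters. This paper shows that, on ill-conditioned problems, a bounded cost per draw requires storage of this order. It also finds the cost of having less. The setting is Gaussian linear regression with $d$ regressors and condition number at most $\kappa$. An algorithm may evaluate exact gradients and Hessian-vector products under arbitrary weights, and it carries $S$ bits from one draw to the next. For $B$ draws, let $L=1+S/(d\log\kappa)$ and $U=d/\min(B,L)$. When $\kappa$ and $U$ exceed a constant, draws of any fixed nontrivial accuracy require order $\min(\sqrt\kappa,U/\log^5U)$ evaluations each in the worst case. Order $\min(\sqrt\kappa,U)$ suffices in large samples. A companion bound covers arbitrarily dependent draws whose sample covariance gives the standard error of every linear combination within a constant factor.

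## 1 Introduction

A standard bootstrap repeats the estimation once for every draw. Forneron (2022), building on the "free-lunch bootstrap" of Forneron and Ng (2020), avoids this by taking one Newton-type step on each resampled batch. In the quasi-Newton version, rQN, an iteration costs about as much as a step of gradient descent. In exchange, the algorithm keeps at least $d$ secant pairs, from which it recovers the whole $d\times d$ Hessian.

Large optimization problems are usually solved with limited-memory updates that keep only a few vectors. One may hope that the same is possible for resampling. All the draws involve nearly the same Hessian, and a long run gives ample time to learn a compressed version of it.

This paper determines how much can be gained in this way, in linear regression with iid Gaussian regressors. Let $\kappa$ bound the condition number and let $B$ be the number of draws. Let $L$ measure the memory carried between draws, in units of one $d$-vector stored with order $\log\kappa$ bits per entry. In large samples, the smallest worst-case number of gradient or Hessian-vector evaluations per draw is of order

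$$\min\left\{\sqrt\kappa,\ \frac{d}{\min(B,L)}\right\},\tag{1}$$

provided both terms exceed a constant. The first term is sharp up to a constant. The second is sharp up to the fifth power of its own logarithm.

Two conclusions follow. On ill-conditioned problems, a bounded cost per draw requires both $L$ and $B$ to be at least of order $d$. The storage used by rQN, and a start-up cost of order $d$, are therefore unavoidable. At the other extreme, if $L\le d/(\sqrt\kappa\log^5\kappa)$, no method beats a separate re-estimation for each draw by more than a constant factor, however long it runs.

The main theoretical step is a representation of adaptive algorithms. On a suitable random design, the effect of $q$ evaluations is summarized by one $q\times q$ nilpotent matrix. Finding $k$ directions of high sampling variance forces a $k\times k$ minor of its resolvent to be small on an interval, unless certain Gaussian matrices are very badly conditioned. The minor is a polynomial of degree at most $q$, so Chebyshev's bound on polynomial growth applies. The exceptional event is rare enough to allow a union bound over all contents of the memory.

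**Outline of the paper.** Section 2 describes the setting. Section 3 gives two benchmark algorithms, constructs the hard design, and discusses related results. Section 4 states the theorems, and Section 5 applies them to three examples. Appendices A–C contain the proofs.

## 2 Setting and Overview of Resampled Optimization

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $s_1(A)\ge s_2(A)\ge\dots$ are the singular values of $A$. A standard Gaussian matrix has iid $\mathcal N(0,1)$ entries.

**Assumption 1.** The data satisfy $y_i=x_i'\theta^\dagger+e_i$ for $i=1,\dots,n$, with $n\ge d$. The variables $x_i\sim\mathcal N(0,H)$ and $e_i\sim\mathcal N(0,1)$ are all independent. The pair $(\theta^\dagger,H)$ is unknown, and $\kappa^{-1}I_d\preceq H\preceq I_d$ for a known $\kappa\ge2$.

Write $X$ for the $n\times d$ design matrix, $H_n=X'X/n$, and $\hat\theta_n$ for the OLS estimator. The asymptotic variance of $\sqrt n(\hat\theta_n-\theta^\dagger)$ is $V=H^{-1}$.

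### 2.1 Resampled Optimizers

A resampled or reweighted batch is described by a weight vector $w\in\mathbb R^n$. Its gradient and Hessian-vector product are

$$G^w(\theta)=\tfrac1nX'\operatorname{diag}(w)(X\theta-y),\qquad H^ws=\tfrac1nX'\operatorname{diag}(w)Xs.$$

Forneron (2022) iterates $\theta_{b+1}=\theta_b-\gamma P_bG^{w}(\theta_b)$, with a fixed learning rate $\gamma$ and new weights at each step. Resampled Newton-Raphson (rNR) takes $P_b=(H^w)^{-1}$. In rQN, $P_b$ is obtained by regressing recent Hessian-vector products on their directions. For both, the iterates are close to an AR(1) process with coefficient $1-\gamma$ and innovation variance proportional to the sandwich matrix.

### 2.2 Samplers, Cost, and Memory

In one **pass**, an algorithm chooses $v\in\mathbb R^d$ and observes $Xv$, then chooses $z\in\mathbb R^n$ and observes $X'z$. The answers are exact. One pass gives an objective value, a gradient, or a Hessian-vector product, for any weights and any batch size. A full Hessian takes $d$ passes.

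**Definition 1.** A *sampler with memory $S$* has free access to $n,d,\kappa,B,y$, and a random seed independent of the data. It starts from a fixed state $M_0$. At iteration $b=1,\dots,B$, it reads $(b,M_{b-1})$, makes finitely many adaptively chosen passes, and returns a draw $u_b\in\mathbb R^d$ and a state $M_b\in\{0,1\}^S$. If $N$ is the total number of passes, its *total cost* is $\sup_{\theta^\dagger,H}\mathbb E N$.

Any measurable rule is allowed. Within an iteration, arithmetic is exact and workspace is unlimited. Past draws count towards $S$ only if later iterations use them.

The draws are on the scale of $\sqrt n(\hat\theta_n-\theta^\dagger)$. Two notions of validity will be used.

**Definition 2.** Let $\delta\in(0,1)$ and $K>1$.

i. A sampler is *$\delta$-accurate* if, for every $(\theta^\dagger,H)$, its draws can be coupled with iid vectors $u_b^\star\sim\mathcal N(0,V)$ so that

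$$\frac1{Bd}\sum_{b=1}^B\mathbb E\big[(u_b-u_b^\star)'V^{-1}(u_b-u_b^\star)\big]\le\delta^2.\tag{2}$$

ii. It *gives standard errors within a factor $K$* if, for every $(\theta^\dagger,H)$, with probability at least $1/2$,

$$K^{-2}V\preceq\hat V\preceq K^2V,\qquad \hat V=\frac1B\sum_{b=1}^B(u_b-\bar u)(u_b-\bar u)',\tag{3}$$

where $\bar u$ is the average draw.

Returning $u_b=0$ attains (2) with $\delta=1$, so any $\delta<1$ is a weak requirement. Condition (3) says that the usual bootstrap standard error of every linear combination of the coefficients is right up to a factor $K$. It does not restrict the dependence between draws or their distribution.

## 3 Algorithms and Intuition

### 3.1 Two Benchmark Samplers

Each term in (1) corresponds to a simple algorithm. Fix a small $\varepsilon>0$.

**Algorithm 1 (Restart).** Take the Chebyshev-iteration polynomial $\psi$, of degree $O(\sqrt\kappa\log(1/\varepsilon))$, with $|1-x\psi(x)|\le\varepsilon$ on $[1/(2\kappa),2]$. At each iteration, draw $\xi_b\sim\mathcal N(0,I_n)$ and compute $\psi(H_n)X'\xi_b/\sqrt n$.

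**Algorithm 2 (Refresh).** Once every $L'$ iterations, compute $H_n$ and draw $L'$ independent vectors from $\mathcal N(0,H_n^{-1})$. Use the first immediately and store the others for the following iterations.

Before a vector is stored or returned, it is set to zero if its norm exceeds $\sqrt{\kappa d}/\varepsilon$. Each coordinate is then rounded to an adjacent multiple of $\varepsilon$, at random, independently, and without bias.

Algorithm 1 re-estimates on simulated errors and carries no memory. Algorithm 2 spreads $d$ passes over $L'$ draws. It forms $H_n$ in its workspace only for simplicity. In exact arithmetic, block conjugate gradients with deflation solves $L'\le d$ systems with $O(d)$ products and $O(L'd)$ numbers of workspace (O'Leary, 1980).

### 3.2 A Hard Design

Fix $\eta\in(0,1/12]$ and a target cost $T\ge2$. Set

$$\Gamma=\log(2T),\qquad \ell=\log(\kappa/T^2),\qquad h=\eta/(8\cdot144^2).$$

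Starting from $\sigma_1=1/T$, define

$$h_j=h\Big(\frac{\sigma_1}{\sigma_j}+\frac1\Gamma\Big),\qquad \sigma_{j+1}=(1+h_j)\sigma_j,\qquad \lambda_j=\sigma_j^2,\qquad p_j=\big\lceil(144h_j)^2d\big\rceil .$$

Let $J$ be the last index with $\sigma_J\le1$. Put $r=\sum_{j\le J}p_j$ and $D=\operatorname{diag}(\sigma_1I_{p_1},\dots,\sigma_JI_{p_J})$.

Take independent standard Gaussian matrices $W\in\mathbb R^{d\times r}$, $\Xi\in\mathbb R^{n\times r}$, and $\Xi_0\in\mathbb R^{n\times d}$. Partition $W=(W_1,\dots,W_J)$, where $W_j$ has $p_j$ columns. Define

$$X=\frac{\Xi DW'}{\sqrt{18d}}+\frac{\Xi_0}{\sqrt\kappa},\qquad H=\frac1{18d}\sum_{j=1}^J\lambda_jW_jW_j'+\frac1\kappa I_d.\tag{4}$$

Given $W$, the rows of $X$ are iid $\mathcal N(0,H)$. The **hard design** is (4), conditioned on $\|W\|\le3\sqrt d$, with $\theta^\dagger=0$. Every realization of $H$ then satisfies Assumption 1, and $y$ is independent of $X$.

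The regressors follow a factor model whose factor strengths $\lambda_j$ fill the range $[T^{-2},1]$. Sampling variance is largest in directions orthogonal to all the loadings. A valid sampler must keep producing new directions of this kind.

**An informal calculation.** Lemma 1 below shows that, after $q$ passes, the loadings of the queried directions on the $j$-th group of factors are bounded below through $Z_j(I-\lambda_j\Psi)^{-1}$. Here $Z_j$ is a tall Gaussian matrix, and the nilpotent matrix $\Psi$ is the same for every $j$.

Suppose for the moment that each $Z_j$ is a multiple of an isometry. If $k$ directions, with orthonormal coordinate matrix $F$, have small loadings on every group, then

$$f(\lambda)=\det\big[F'(I-\lambda\Psi)^{-1}F\big]$$

is exponentially small in $k$ at every $\lambda_j$. The grid is fine enough to extend this to all of $[T^{-2},1]$. But $f$ is a polynomial of degree at most $q$ with $f(0)=1$. This forces $q$ to be at least of order $kT$.

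Information stored in memory can be used to make the $Z_j$ far from isometries. The proof has to quantify how many bits that takes.

### 3.3 Comparison with Other Results

The fast bootstraps of Davidson and MacKinnon (1999), Andrews (2002), and Kline and Santos (2012) reduce the number of optimization steps per draw. Like rNR and rQN, they provide upper bounds and rely on a Hessian or an approximation to it.

The closest lower bounds concern a single task with unrestricted memory. Chewi et al. (2023) show that one Gaussian draw, accurate in total variation, requires order $\min(\sqrt\kappa,d)$ matrix-vector products. They gain a factor $\log d$ when $\kappa$ is small relative to $d$; see also Zhou and Suzuki (2026). Braverman et al. (2020), Dereziński, Epperly, and Meyer (2026), and Shamir (2026) treat one linear system. Simchowitz, El Alaoui, and Recht (2018) treat several leading eigenvectors.

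Without a memory constraint, no such bound can exceed $d$ in total, because $d$ products reveal the matrix. The bound here grows linearly in $B$ without limit. It also lets the algorithm reweight individual observations.

Memory lower bounds are known for general convex objectives (Marsden et al., 2022; Menart, Nikolov, and Shamir, 2026) and for regression from a stream of observations (Sharan, Sidford, and Valiant, 2019). Appendix C.7 of arXiv:2612.08755 bounds the bits needed to describe a good preconditioner when the decoder has no further access to the covariance. Here the objective is quadratic, and the algorithm may return to the data as often as it likes.

Several ingredients of the proof are classical. Cutting a computation into segments and taking a union bound over memory states is due to Borodin and Cook (1982). Abrahamson (1991) applied it to matrix problems with entrywise access. The Gaussian conditioning follows Bolthausen (2014) and Bayati and Montanari (2011). Polynomial lower bounds go back to Nemirovsky and Yudin (1983), and Lemma 2 uses a perturbation determinant in the manner of Gohberg and Krein (1969). The new elements are the design (4), the nilpotent representation, and the resulting probability bound in Proposition 1.

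## 4 Computational Limits of Resampled Inference

This section first bounds the probability of finding many high-variance directions quickly. It then derives the lower and upper bounds, and finally specializes them to rNR and rQN.

### 4.1 Finding Flat Directions

**Lemma 1.** *Let $X$ be as in (4), without conditioning on $\|W\|$, and suppose $r\le d\le n$. Consider a deterministic algorithm that makes $q<\min_jp_j$ passes. On an enlarged probability space there exist:*

- *a $d\times q$ matrix $Q$ with orthonormal columns, whose range contains every queried vector $v$;*
- *a strictly upper triangular $q\times q$ matrix $\Psi$;*
- *for each $j$, a standard Gaussian $(p_j-q)\times q$ matrix $Z_j$;*

*such that, almost surely,*

$$\|Z_j(I-\lambda_j\Psi)^{-1}x\|\le\|W_j'Qx\|\qquad\text{for all }x\in\mathbb R^q,\ j\le J.\tag{5}$$

The matrices $\Psi$ and $Z_j$ may be dependent. This causes no difficulty, because the next step is deterministic.

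**Lemma 2.** *Let $\Psi$ be a strictly upper triangular $q\times q$ matrix and $R(\lambda)=(I-\lambda\Psi)^{-1}$. Let $F\in\mathbb R^{q\times k}$ have orthonormal columns, and put $f(\lambda)=\det[F'R(\lambda)F]$.*

*i. The function $f$ is a polynomial of degree at most $q$, and $f(0)=1$.*

*ii. Let $\lambda_0>0$ and $0<a\le1/8$. Suppose $R(\lambda_0)=E\tilde R$, where $E\succeq I$ is symmetric and $\|\tilde R\|\le1/(8a)$. Then*

$$|f(\lambda)|\le\big(2\|\tilde RF\|\big)^k(\det E)^4\qquad\text{for all }\lambda\in[\lambda_0,(1+a)^2\lambda_0].$$

The factor $E$ will absorb the unusually small singular values of $Z_j$.

Call $k$ vectors **flat** if their span contains a subspace of dimension at least $\eta k$ on which $v'Hv\le\|v\|^2/(\eta\kappa)$. For a constant $c>0$, consider the conditions

$$2\le T\le c\sqrt\kappa,\qquad T\,\Gamma^2\le c\,d.\tag{6}$$

**Proposition 1.** *For each $\eta\in(0,1/12]$ there is $c_0\in(0,\eta/50]$ with the following property. Suppose (6) holds with $c=c_0$. Then $r\le\eta d$. Moreover, let $1\le k\le c_0d/(T\Gamma^2)$, and consider any randomized algorithm that makes at most $kT$ passes and returns $k$ vectors. Under the hard design,*

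$$\mathbb P(\text{the $k$ vectors are flat})\le\exp\big(-c_0\,k\,d\,\ell/\Gamma^2\big).$$

Up to the factor $\Gamma^2$, the exponent is proportional to the number of coordinates in the $k$ vectors. This is why memory enters (1) through the number of vectors it can hold.

### 4.2 Draws and Standard Errors

Recall that $\Gamma=\log(2T)$ and $\ell=\log(\kappa/T^2)$.

**Theorem 1 (Bootstrap Draws).** *For each $\delta\in(0,1)$ there is $c>0$ such that the following holds under Assumption 1. Suppose $T$ satisfies (6) and at least one of*

$$\text{(a)}\quad B\,T\,\Gamma^2\le c\,d,\qquad\qquad\text{(b)}\quad S\,T\,\Gamma^4\le c\,d^2\ell.$$

*Then every $\delta$-accurate sampler with memory $S$ has total cost at least $cBT$. If (b) holds and $B\ge d$, this remains true when $M_0\in\{0,1\}^S$ is an arbitrary function of the data.*

The last statement allows a preliminary estimate and any compressed preconditioner to be computed for free, provided they fit in memory.

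**Theorem 2 (Standard Errors).** *For each $K>1$ there is $c>0$ such that the following holds under Assumption 1. Suppose $T$ satisfies (6) and $(S+\log_2B)\,T\,\Gamma^4\le c\,d^2\ell$. Then every sampler with memory $S$ that gives standard errors within a factor $K$ has total cost at least $c\,d\,T$.*

Both theorems hold for every $n\ge d$. For the converse, define

$$L=1+\frac{S}{d\log\kappa}.$$

**Theorem 3 (Upper Bounds).** *Fix $\delta\in(0,1)$ and $K>1$. There are $\varepsilon>0$ and $C<\infty$, depending only on $(\delta,K)$, such that the following holds under Assumption 1 for $n\ge n_0(d,\kappa,\delta,K)$. For every $S$ and $B$, one of Algorithms 1 and 2 has memory $S$, is $\delta$-accurate, and makes at most*

$$CB\min\{\sqrt\kappa,\ d/\min(B,L)\}$$

*passes. For $B=\lceil d/\varepsilon^2\rceil$, it also gives standard errors within a factor $K$.*

### 4.3 Implications for rNR and rQN

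**Corollary 1.** *Fix $\delta\in(0,1)$ and $K>1$. There are $c,C>0$ such that the following hold under Assumption 1, whenever $\kappa\ge C$, $U\ge C$, and $n\ge n_0(d,\kappa,\delta,K)$.*

*i. Let $U=d/\min(B,L)$. The smallest total cost $\mathcal C_1$ of a $\delta$-accurate sampler with memory $S$ satisfies*

$$c\min\{\sqrt\kappa,\ U/\log^5U\}\le\mathcal C_1/B\le C\min\{\sqrt\kappa,\ U\}.$$

*ii. Let $U=d/L$. Among samplers with memory $S$ and at most $2^d$ draws, the smallest total cost $\mathcal C_2$ of giving standard errors within a factor $K$ satisfies*

$$c\min\{\sqrt\kappa,\ U/\log^5U\}\le\mathcal C_2/d\le C\min\{\sqrt\kappa,\ U\}.$$

Suppose a $\delta$-accurate sampler averages at most $t$ passes per draw, and $\kappa$ is large relative to $t^2$. Then part i bounds $U$ by a constant depending only on $t$ and $\delta$. For large $d$, this gives

$$S\ge c_{t,\delta}\,d^2\log\kappa\qquad\text{and}\qquad B\ge c_{t,\delta}\,d,$$

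with no logarithmic loss. An iteration of rQN uses two passes when its safeguard is idle, and the algorithm holds order $d$ vectors. A method of comparable speed and precision cannot hold $o(d)$ vectors.

In contrast, rNR carries one vector and rebuilds the Hessian at every iteration. When $L$ is bounded and $\kappa\ge d^2$, its order $d$ passes per draw are optimal up to a factor $\log^5d$. The two algorithms therefore lie at opposite ends of the trade-off.

Finally, if $\min(B,L)\le d/(\sqrt\kappa\log^5\kappa)$, both bounds in part i are of order $\sqrt\kappa$. The memoryless Algorithm 1 is then optimal up to a constant.

## 5 Three Examples

### 5.1 Example 1: Limited-Memory Versions of rQN

Consider any modification of rQN that keeps its AR(1) approximation. Specifically, suppose that for batch size $m$,

$$\sqrt m(\theta_b-\hat\theta_n)=\vartheta_b+\text{error}_b,\qquad \vartheta_b=(1-\gamma)\vartheta_{b-1}+\gamma u_b^\star,$$

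with $u_b^\star$ iid $\mathcal N(0,V)$. Suppose the errors over $3B$ iterations have mean square at most $(\gamma\delta/3)^2$ in the sense of (2). Merge the iterations in groups of three and return

$$u_b=\frac{\sqrt m}{\gamma\sqrt2}\big[\theta_{3b}-(2-\gamma)\theta_{3b-1}+(1-\gamma)\theta_{3b-2}\big].$$

The center $\hat\theta_n$ cancels, and the leading term is $(u^\star_{3b}-u^\star_{3b-1})/\sqrt2$. The squared coefficients in the bracket sum to at most 6, so the new sampler is $\delta$-accurate by the Cauchy-Schwarz inequality. It needs no extra memory. Theorem 1 therefore applies, whether the conditioning matrix is diagonal, low-rank, sparse, or sketched.

### 5.2 Example 2: Probit

Consider a probit model with the same regressors. A weighted gradient takes one pass and a weighted Hessian-vector product takes two. At $\theta^\dagger=0$, the outcomes are independent of $X$ and $V=(\pi/2)H^{-1}$. The lower-bound proofs use only this independence and the proportionality of $V$ to $H^{-1}$. After rescaling the draws, Theorems 1 and 2 hold for the probit as well.

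### 5.3 Example 3: Gradient-Based MCMC

Suppose the target is $\mathcal N(0,H^{-1})$ and a pass is replaced by an evaluation of $v\mapsto Hv$, the gradient of the negative log-density. This is the model of Chewi et al. (2023). Lemma 1 holds for this oracle too, as shown at the end of its proof, and hence so do Theorems 1 and 2. They cover Langevin and Hamiltonian samplers with any adaptation rule whose state fits in $S$ bits.

## 6 Conclusion

On ill-conditioned regressions, bootstrap draws at a bounded number of gradient evaluations each require memory of the same order as the Hessian. With less memory, the cost per draw rises as $d/L$, up to logarithms, until it reaches the cost of re-estimation.

The results count evaluations rather than arithmetic operations, and their constants are too small to guide tuning in moderate dimensions. They concern methods that output draws; the standard error of one prespecified coefficient can be obtained from a single linear solve. Two questions are left open. One is whether the factor $\log^5U$ can be removed. The other is whether the cost $d/L$ can be attained when the workspace within an iteration is also limited to $S$ bits.

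## References

Abrahamson, K. (1991): "Time-space tradeoffs for algebraic problems on general sequential machines," *Journal of Computer and System Sciences*, 43, 269–289.

Andrews, D. W. K. (2002): "Higher-order improvements of a computationally attractive k-step bootstrap for extremum estimators," *Econometrica*, 70, 119–162.

Bayati, M. and A. Montanari (2011): "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Transactions on Information Theory*, 57, 764–785.

Bolthausen, E. (2014): "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Communications in Mathematical Physics*, 325, 333–366.

Borodin, A. and S. Cook (1982): "A time-space tradeoff for sorting on a general sequential model of computation," *SIAM Journal on Computing*, 11, 287–297.

Braverman, M., E. Hazan, M. Simchowitz, and B. Woodworth (2020): "The gradient complexity of linear regression," *Conference on Learning Theory*.

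Chewi, S., J. de Dios Pont, J. Li, C. Lu, and S. Narayanan (2023): "Query lower bounds for log-concave sampling," arXiv:2304.02599.

Davidson, K. R. and S. J. Szarek (2001): "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. 1.

Davidson, R. and J. G. MacKinnon (1999): "Bootstrap testing in nonlinear models," *International Economic Review*, 40, 487–508.

Dereziński, M., E. N. Epperly, and R. A. Meyer (2026): "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

Dykstra, R. L. and J. E. Hewett (1978): "Positive dependence of the roots of a Wishart matrix," *Annals of Statistics*, 6, 235–238.

Forneron, J.-J. (2022): "Estimation and inference by stochastic optimization," arXiv:2205.03254.

Forneron, J.-J. and S. Ng (2020): "Inference by stochastic optimization: A free-lunch bootstrap," manuscript.

Gohberg, I. C. and M. G. Krein (1969): *Introduction to the Theory of Linear Nonselfadjoint Operators*, American Mathematical Society.

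Karlin, S. and Y. Rinott (1980): "Classes of orderings of measures and related correlation inequalities. I," *Journal of Multivariate Analysis*, 10, 467–498.

Kline, P. and A. Santos (2012): "A score based approach to wild bootstrap inference," *Journal of Econometric Methods*, 1, 23–41.

Marsden, A., V. Sharan, A. Sidford, and G. Valiant (2022): "Efficient convex optimization requires superlinear memory," *Conference on Learning Theory*.

Menart, M., A. Nikolov, and O. Shamir (2026): "Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory," arXiv:2607.24827.

Nemirovsky, A. S. and D. B. Yudin (1983): *Problem Complexity and Method Efficiency in Optimization*, Wiley.

O'Leary, D. P. (1980): "The block conjugate gradient algorithm and related methods," *Linear Algebra and its Applications*, 29, 293–322.

"Preconditioning and momentum are all you need for high-dimensional linear regression" (2026), arXiv:2612.08755.

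Shamir, O. (2026): "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874.

Sharan, V., A. Sidford, and G. Valiant (2019): "Memory-sample tradeoffs for linear regression with small error," *Symposium on Theory of Computing*.

Simchowitz, M., A. El Alaoui, and B. Recht (2018): "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *Symposium on Theory of Computing*.

Vershynin, R. (2018): *High-Dimensional Probability*, Cambridge University Press.

Zhou, H. and T. Suzuki (2026): "On complexity of Gaussian sampling," arXiv:2610.20492.

## Appendix A: Preliminary Results

Three standard facts are used.

**(F1) Gaussian matrices.** Let $Z$ be an $m\times q$ standard Gaussian matrix and $t\ge0$. Then $\mathbb P(\|Z\|>\sqrt m+\sqrt q+t)\le e^{-t^2/2}$. For $m\ge q$, also $\mathbb P(s_q(Z)<\sqrt m-\sqrt q-t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). Moreover, $\mathbb E\|Z\|\le\sqrt m+\sqrt q$ and $\operatorname{var}\|Z\|\le1$, so $\mathbb E\|Z\|^2\le(\sqrt m+\sqrt q)^2+1$.

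**(F2) Association.** For $m\ge q$, the ordered singular values of $Z$ have a density on $\mathbb R_+^q$ proportional to

$$\prod_is_i^{m-q}e^{-s_i^2/2}\prod_{i<j}(s_i^2-s_j^2)_+.$$

This density is multivariate totally positive of order two. Hence any two coordinatewise nondecreasing, square-integrable functions of the singular values have nonnegative covariance (Dykstra and Hewett, 1978; Karlin and Rinott, 1980).

**(F3) Chebyshev's growth bound.** If $f$ is a polynomial of degree at most $q$ and $T\ge2$, then

$$|f(0)|\le\Big(\frac{T+1}{T-1}\Big)^q\max_{[T^{-2},1]}|f|\le e^{3q/T}\max_{[T^{-2},1]}|f|.$$

The following lemma is proved in Appendix C.

**Lemma A1 (Small Singular Values).** *Let $Z$ be an $m\times q$ standard Gaussian matrix with $m\ge32q$, and define*

$$\Delta=\sum_{i=1}^q\log\max\Big\{1,\frac{\sqrt m}{4s_i(Z)}\Big\}.$$

*Then $\mathbb E\exp(\lfloor m/2\rfloor\Delta)\le2$.*

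## Appendix B: Proofs for the Main Results

**Proof of Lemma 1:** Condition on $\Xi_0$. We may assume that the queries $v_1,\dots,v_q$ are orthonormal, and likewise $z_1,\dots,z_q$. To see this, replace each query by its normalized component orthogonal to the earlier ones, or by any new orthogonal unit vector if that component is zero. The original answers follow by linearity. Put $Q=(v_1,\dots,v_q)$.

During pass $t$, reveal the following four vectors in order:

$$a_t=W'v_t,\qquad \Xi Da_t,\qquad \tilde a_t=\Xi'z_t,\qquad WD\tilde a_t.$$

The second determines $Xv_t$ and the fourth determines $X'z_t$. Each is a linear function of $(W,\Xi)$ whose coefficients are determined by what was revealed earlier. By induction, conditionally on the revealed values, the component of $(W,\Xi)$ orthogonal to all revealed linear functionals is standard Gaussian on that orthogonal complement.

Define

$$\mathcal P_t=\operatorname{span}(D\tilde a_1,\dots,D\tilde a_{t-1}),\qquad \tilde{\mathcal P}_t=\operatorname{span}(Da_1,\dots,Da_t).$$

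For $x\perp\mathcal P_t$, the functional $v_t'Wx$ is orthogonal to every functional revealed before $a_t$. Given the past, the projection of $a_t$ on $\mathcal P_t^\perp$ is therefore standard Gaussian on that subspace. Add an auxiliary standard Gaussian vector on $\mathcal P_t$, generated from independent randomness, and call the sum $g_t$. Construct $\tilde g_t$ from $\tilde a_t$ and $\tilde{\mathcal P}_t$ in the same way.

Each of $g_1,\tilde g_1,\dots,g_q,\tilde g_q$ is $\mathcal N(0,I_r)$ given its past, so they are iid. By construction, $a_t-g_t\in\mathcal P_t$ and $\tilde a_t-\tilde g_t\in\tilde{\mathcal P}_t$. Collecting columns into matrices gives

$$A=G+D\tilde A\Psi_1,\qquad \tilde A=\tilde G+DA\Psi_2.$$

Here $A=W'Q$, the matrix $\Psi_1$ is strictly upper triangular, and $\Psi_2$ is upper triangular. Let $\Psi=\Psi_2\Psi_1$, which is strictly upper triangular. Substitute the second identity into the first and take the $j$-th block of rows:

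$$W_j'Q(I-\lambda_j\Psi)=G_j+\sigma_j\tilde G_j\Psi_1.$$

Choose a $(p_j-q)\times p_j$ matrix $O_j$ with orthonormal rows, depending only on $\tilde G_j$, such that $O_j\tilde G_j=0$. Since $G_j$ and $\tilde G_j$ are independent, $Z_j=O_jG_j$ is standard Gaussian. Finally, $Z_j(I-\lambda_j\Psi)^{-1}=O_jW_j'Q$, which implies (5).

For the oracle $v\mapsto Hv$, reveal $a_t=W'v_t$ and then $WD^2a_t$. The same argument gives $A=G+D^2A\Psi$ directly, and $Z_j$ can be taken to be the first $p_j-q$ rows of $G_j$. ∎

**Proof of Lemma 2:** Complete $F$ to an orthogonal matrix $(F,F_\perp)$. Since $\det(I-\lambda\Psi)=1$, Jacobi's identity for complementary minors gives $f(\lambda)=\det[F_\perp'(I-\lambda\Psi)F_\perp]$. This proves i.

For ii, write $R_0=R(\lambda_0)$ and $\Delta=\log\det E$. For complex $\zeta$ with $|\zeta|\le4a$, we have $\|\zeta\tilde R\|\le1/2$. Define

$$\Phi(\zeta)=(I-\zeta R_0)(I-\zeta\tilde R)^{-1}=I-(E-I)\,\zeta\tilde R(I-\zeta\tilde R)^{-1}.$$

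Because $\|\zeta\tilde R(I-\zeta\tilde R)^{-1}\|\le1$, Weyl's inequality gives

$$s_i(\Phi(\zeta))\le1+s_i(E-I)=s_i(E).$$

All the $s_i(E)$ are at least one. So the product of any subset of the singular values of $\Phi(\zeta)$ is at most $e^\Delta$.

The matrix $R_0$ is triangular with unit diagonal. Hence $\det\Phi(\zeta)=(1-\zeta)^q/\det(I-\zeta\tilde R)$, which is analytic and has no zero on $|\zeta|\le4a\le1/2$. The function $\Delta-\log|\det\Phi(\zeta)|$ is therefore harmonic and nonnegative on this disc, and it equals $\Delta$ at the origin. By Harnack's inequality, it is at most $3\Delta$ for $|\zeta|\le2a$. Thus $|\det\Phi(\zeta)|\ge e^{-2\Delta}$ there.

Let $\pi_k(A)=s_1(A)\cdots s_k(A)$. This is the norm of the $k$-th exterior power of $A$, so it is submultiplicative. For $|\zeta|\le2a$,

$$\pi_k\big(\Phi(\zeta)^{-1}\big)=\frac{\pi_{q-k}(\Phi(\zeta))}{|\det\Phi(\zeta)|}\le e^{3\Delta}.$$

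Now take $\lambda\in[\lambda_0,(1+a)^2\lambda_0]$ and $\zeta=1-\lambda_0/\lambda\in[0,2a]$. The identity $I-\zeta R_0=(1-\zeta)R_0(I-\lambda\Psi)$ gives

$$R(\lambda)F=(1-\zeta)(I-\zeta\tilde R)^{-1}\,\Phi(\zeta)^{-1}\,E\,\tilde RF.$$

Consequently,

$$|f(\lambda)|\le\pi_k(R(\lambda)F)\le2^k\,e^{3\Delta}\,e^{\Delta}\,\|\tilde RF\|^k.\qquad∎$$

**Proof of Proposition 1:** Condition (6) gives $\ell\ge2\log(1/c_0)$. By choosing $c_0$ small, we can make $\ell$ exceed any given constant that depends only on $\eta$.

*1) Size of the design.* Note that $h/\Gamma\le h_j\le2h\le1/8$ and $\sigma_{J+1}\le2$. Also,

$$\frac{h_j}{\sigma_j}\le2\Big(\frac1{\sigma_j}-\frac1{\sigma_{j+1}}\Big),\qquad h_j\le2\log\frac{\sigma_{j+1}}{\sigma_j}.$$

Both bounds telescope, so

$$\sum_{j\le J}h_j^2=h\sigma_1\sum_{j\le J}\frac{h_j}{\sigma_j}+\frac h\Gamma\sum_{j\le J}h_j\le4h,\qquad J\le\frac{4\Gamma^2}h.$$

Let $p=(144h)^2d/\Gamma^2$, so that $p_j\ge p$ for every $j$. Require $66c_0\le(144h)^2$. Then $p\ge66kT$ for every admissible $k$, and $k=1$ is admissible by (6). In particular, $p_j\le2(144h_j)^2d$, and so $r\le8\cdot144^2hd=\eta d$. Since $\sigma_jh_j\ge h/T$, we also have

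$$\lambda_jp_j\ge(144h/T)^2d.\tag{7}$$

*2) Representation.* Condition on the seed and on $y$, which makes the algorithm deterministic. For now, do not condition on $\|W\|$. Append $k$ passes that query the returned vectors, and pad the run so that it has exactly $q=\lfloor kT\rfloor+k$ passes. Then $q\le2kT\le p/33$. Apply Lemma 1 and write $R(\lambda)=(I-\lambda\Psi)^{-1}$.

Let $m_j=p_j-q$ and $t_j=\sqrt{m_j}/4$. Then $m_j\ge32q$, $t_j\ge\sqrt{p_j}/6$, and $\lfloor m_j/2\rfloor\ge p/4$. Let $E_j$ be the symmetric matrix whose eigenvectors are the right singular vectors of $Z_j$, with eigenvalues $\max\{1,t_j/s_i(Z_j)\}$. Set $\Delta_j=\log\det E_j$. By Lemma A1 and Markov's inequality,

$$\mathbb P\big(\max_j\Delta_j\ge x\big)\le2Je^{-px/4}\qquad\text{for }x\ge0.\tag{8}$$

Define $\tilde R_j=E_j^{-1}R(\lambda_j)$. Since $\|E_j^{-1}x\|\le\|Z_jx\|/t_j$ for every $x$, inequality (5) gives

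$$\|\tilde R_jx\|\le6\|W_j'Qx\|/\sqrt{p_j}.\tag{9}$$

*3) Flat outputs force a large $\Delta_j$.* Suppose $\|W\|\le3\sqrt d$ and the outputs are flat. By (9),

$$\|\tilde R_j\|\le18\sqrt{d/p_j}\le1/(8h_j).$$

The outputs lie in the range of $Q$. So there is a matrix $F$ with $\lceil\eta k\rceil$ orthonormal columns such that $v'Hv\le1/(\eta\kappa)$ for every unit vector $v$ in the range of $QF$. By (4), such a vector satisfies $\|W_j'v\|^2\le18d/(\eta\kappa\lambda_j)$. Combining this with (7) and (9),

$$2\|\tilde R_jF\|\le\frac{T}{h\sqrt{\eta\kappa}}=\frac{e^{-\ell/2}}{h\sqrt\eta}\le e^{-\ell/3}$$

for $\ell$ large enough.

The intervals $[\lambda_j,(1+h_j)^2\lambda_j]$, $j\le J$, cover $[T^{-2},1]$. Apply Lemma 2 on each of them with $a=h_j$, and then apply (F3). Using $3q/T\le6k$,

$$1=f(0)\le\exp\big(6k-\eta k\ell/3+4\max_j\Delta_j\big).$$

When $\ell\ge72/\eta$, this implies $\max_j\Delta_j\ge\eta k\ell/16$.

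*4) Conclusion.* By (F1), $\mathbb P(\|W\|\le3\sqrt d)\ge1/2$. Together with (8), this shows that under the hard design the outputs are flat with probability at most $4J\exp(-\eta pk\ell/64)$.

We have $4J\le16\log^2(2T)/h$ and $p\ge66T$. For $\ell$ large enough, it follows that $4J\le\exp(\eta p\ell/128)$ for all $T\ge2$. The probability is then at most $\exp(-\eta pk\ell/128)$. Requiring $c_0\le\eta(144h)^2/128$ completes the proof. ∎

**Notation for Theorems 1 and 2.** Given $\eta$, take $c_0$ from Proposition 1 and set $c=c_0^2/8$. Define

$$k_0=\Big\lfloor\frac{c_0d}{2T\Gamma^2}\Big\rfloor,\qquad \beta_k=\frac{c_0kd\ell}{\Gamma^2}.$$

Condition (6) implies

$$k_0\ge\frac{c_0d}{4T\Gamma^2}\ge1,\qquad 2k_0\le\frac{\eta d}{50},\qquad d\ge\frac2{\eta^2}.$$

It also implies $\beta_k\ge T\ell\ge2\ell$, so $e^{-\beta_k/2}\le T^2/\kappa\le\eta$ for every $k\ge1$. If a number $S'$ satisfies $S'T\Gamma^4\le cd^2\ell$, then $S'\le\beta_{k_0}/2$. Hence

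$$2^{S'}e^{-\beta_k}\le\eta\qquad\text{for }k_0\le k\le2k_0.\tag{10}$$

Let $\Pi$ be the orthogonal projector on $\ker W'$. This subspace has codimension at most $\eta d$, and $H$ equals $\kappa^{-1}I$ on it. If $x=H^{1/2}v$, then $\|v\|^2\ge\|\Pi v\|^2=\kappa\|\Pi x\|^2$. Therefore

$$\|\Pi x\|^2\ge\eta\|x\|^2\quad\Longrightarrow\quad v'Hv\le\|v\|^2/(\eta\kappa).\tag{11}$$

**Proof of Theorem 1:** Take $\eta=(1-\delta^2)/30$. If $B\le2k_0$, treat all the iterations as one block; this is always the case under (a). Otherwise (b) holds, and we split the iterations into consecutive blocks $I$ with $k_0\le|I|\le2k_0$.

*1) Accurate blocks are often flat.* Fix $W$ and a coupling that satisfies (2). For a block of size $k$, let $Y$ and $Z^\star$ be the $d\times k$ matrices with columns $H^{1/2}u_b$ and $H^{1/2}u_b^\star$. The matrix $Z^\star$ is standard Gaussian.

Choose an orthonormal basis of the column space of $Y$ that diagonalizes the form $\|\Pi x\|^2$. If the block is not flat, (11) shows that fewer than $\eta k$ basis vectors have $\|\Pi x\|^2\ge\eta$. Every other basis vector satisfies

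$$\|Z^{\star\prime}x\|^2\le2\eta\|Z^\star\|^2+2\|(I-\Pi)Z^\star\|^2.$$

The squared Frobenius norm of the projection of $Z^\star$ on the column space of $Y$ is then at most

$$\rho=k\big(3\eta\|Z^\star\|^2+2\|(I-\Pi)Z^\star\|^2\big).$$

Thus, whether or not the block is flat,

$$\|Y-Z^\star\|_F^2\ge kd\,\mathbf 1\{\text{not flat}\}-\big|\|Z^\star\|_F^2-kd\big|-\rho.$$

By (F1) and $k\le\eta d$, we have $\mathbb E\|Z^\star\|^2\le5d$ and $\mathbb E\|(I-\Pi)Z^\star\|^2\le5\eta d$. So $\mathbb E\rho\le25\eta kd$. The middle term has expectation at most $\sqrt{2kd}\le\eta kd$. Sum over blocks, use (2), and average over $W$:

$$\sum_I\frac{|I|}B\,\mathbb P(I\text{ is flat})\ge1-\delta^2-26\eta=4\eta.\tag{12}$$

*2) Flat blocks are rarely cheap.* Let $N_I$ be the number of passes in block $I$, and let $k=|I|$. For each fixed state $M$, consider the algorithm that runs the iterations of $I$ starting from $M$. It stops and returns zeros if it would need more than $kT$ passes. Proposition 1 applies to each of these algorithms.

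If the actual block is flat and $N_I\le kT$, then one of these algorithms returns flat vectors. With a single block, only $M_0$ has to be considered, and $e^{-\beta_k}\le\eta$. With several blocks, take a union bound over the $2^S$ states and use (10). In both cases,

$$\mathbb P(I\text{ is flat},\ N_I\le|I|T)\le\eta.$$

Combining this with (12),

$$\mathbb EN\ge\sum_I|I|\,T\,\mathbb P(N_I>|I|T)\ge3\eta BT\ge cBT.$$

The worst-case cost is at least this average over the hard design.

If $B\ge d$, there are several blocks. The union bound then covers every initial state of the first block as well, which proves the last statement. ∎

**Proof of Theorem 2:** Take $\eta=1/(12K^4)$, $k=k_0$, and $N_0=dT/(1024K^4)$. Let $\mathcal A$ be the event that (3) holds and $N\le N_0$.

*1) Segments.* Going from left to right, split the run into maximal groups of consecutive iterations that use at most $kT$ passes. An iteration that uses more than $kT$ passes forms a segment by itself. Any two consecutive segments use more than $kT$ passes together. On $\mathcal A$, the number $\nu$ of segments therefore satisfies

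$$\nu\le\frac{2N_0}{kT}+1\le\frac{d}{256K^4k},$$

where the last step uses $k\le\eta d/50$.

*2) One segment has substantial variance in flat directions.* Let $\bar u_I$ be the average draw in segment $I$, and define

$$\Sigma_I=\frac1B\sum_{b\in I}H^{1/2}(u_b-\bar u_I)(u_b-\bar u_I)'H^{1/2}.$$

The within-between decomposition gives $H^{1/2}\hat VH^{1/2}=\sum_I\Sigma_I+\Sigma_0$, where $\Sigma_0\succeq0$ has rank at most $\nu$. On $\mathcal A$, the eigenvalues of the left side lie in $[K^{-2},K^2]$. Hence $\|\Sigma_I\|\le K^2$ and $\sum_I\operatorname{tr}\Sigma_I\le K^2d$.

The subspace $\ker W'\cap\ker\Sigma_0$ has dimension at least $d-\eta d-\nu\ge d/2$. Taking the trace over it gives $\sum_I\operatorname{tr}(\Pi\Sigma_I)\ge d/(2K^2)$. Since $3\eta=1/(4K^4)$,

$$\sum_I\big[\operatorname{tr}(\Pi\Sigma_I)-3\eta\operatorname{tr}\Sigma_I\big]\ge\frac d{4K^2}.$$

By the bound on $\nu$, some segment satisfies

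$$\operatorname{tr}(\Pi\Sigma_I)\ge3\eta\operatorname{tr}\Sigma_I+64K^2k.\tag{13}$$

For this segment $\Sigma_I\ne0$. It therefore contains at least two iterations and uses at most $kT$ passes.

*3) Extracting flat vectors.* Let $\omega_{bi}$, for $b\le B$ and $i\le k$, be iid $\mathcal N(0,1)$ and independent of the run. For the first segment satisfying (13), form

$$v_i=B^{-1/2}\sum_{b\in I}\omega_{bi}(u_b-\bar u_I),\qquad i=1,\dots,k.\tag{14}$$

Given $W$ and the run, the vectors $H^{1/2}v_i$ are iid $\mathcal N(0,\Sigma_I)$.

The Gram matrix $\mathcal M$ of $k$ iid $\mathcal N(0,\Sigma)$ vectors satisfies

$$\mathbb E\|\mathcal M-(\operatorname{tr}\Sigma)I_k\|_F^2=k(k+1)\operatorname{tr}\Sigma^2\le2k^2\|\Sigma\|\operatorname{tr}\Sigma.$$

So the expected number of its eigenvalues outside $[\frac12\operatorname{tr}\Sigma,\frac32\operatorname{tr}\Sigma]$ is at most $8k^2\|\Sigma\|/\operatorname{tr}\Sigma$. Apply this to the vectors $H^{1/2}v_i$ and to the vectors $\Pi H^{1/2}v_i$. By (13), each expectation is at most $k/8$. With probability at least $1/2$, the two Gram matrices have at most $k/2$ such eigenvalues in total.

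In that case, intersect the spans of their remaining eigenvectors. This gives a subspace of coefficient vectors $\alpha\in\mathbb R^k$ of dimension at least $k/2$. For $x=\sum_i\alpha_iH^{1/2}v_i$ with $\alpha$ in this subspace,

$$\|\Pi x\|^2\ge\tfrac12\operatorname{tr}(\Pi\Sigma_I)\|\alpha\|^2\ge\tfrac32\eta\operatorname{tr}(\Sigma_I)\|\alpha\|^2\ge\eta\|x\|^2.$$

The first inequality also shows that $\alpha\mapsto x$ is injective there. By (11), the vectors (14) are flat.

*4) Union bound.* For each pair $(b,M)$, consider the following algorithm. It starts the sampler at iteration $b$ in state $M$. It stops after iteration $B$, or just before it would exceed $kT$ passes. It then returns (14), computed from the iterations it has completed, or zeros if there are none.

There are $B2^S$ such algorithms. By step 3, with probability at least $\mathbb P(\mathcal A)/2$, one of them returns flat vectors. Proposition 1 and (10), with $S'=S+\log_2B$, give $\mathbb P(\mathcal A)\le2\eta\le1/6$.

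Since (3) has probability at least $1/2$, it follows that $\mathbb P(N>N_0)\ge1/3$. Thus $\mathbb EN\ge N_0/3\ge cdT$. ∎

**Proof of Theorem 3:** In this proof, $O(\cdot)$ hides absolute constants and $\varepsilon$ is sufficiently small.

*1) Cost and memory.* Algorithm 1 uses no memory and $1+\deg\psi$ passes per draw.

For Algorithm 2, a rounded vector is a point of $\varepsilon\mathbb Z^d$ with norm at most $(\sqrt\kappa/\varepsilon+\varepsilon)\sqrt d$. Comparing volumes, there are at most $[O(\sqrt\kappa/\varepsilon^2)]^d$ such points. Each can be stored in at most $C_\varepsilon d\log\kappa$ bits, for some $C_\varepsilon\ge1$. Hence $L'=1+\lfloor S/(C_\varepsilon d\log\kappa)\rfloor$ is feasible, and $L'\ge L/(2C_\varepsilon)$. The number of passes is

$$d\lceil B/L'\rceil\le2Bd/\min(B,L').$$

Choosing the cheaper algorithm gives the stated cost.

*2) Accuracy.* Let $\mathcal G$ be the event $(1-\varepsilon)H\preceq H_n\preceq(1+\varepsilon)H$. Its probability does not depend on $H$ and tends to one as $n\to\infty$.

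Given $X$, the vectors $\tilde u_b$ before truncation and rounding are iid $\mathcal N(0,\tilde V)$, where $\tilde V=\psi(H_n)^2H_n$ or $\tilde V=H_n^{-1}$. On $\mathcal G$, the matrix $\Omega=H^{1/2}\tilde VH^{1/2}$ satisfies $\|\Omega-I\|=O(\varepsilon)$. There, set

$$u_b^\star=H^{-1/2}\Omega^{-1/2}H^{1/2}\tilde u_b.$$

Off $\mathcal G$, draw the $u_b^\star$ independently from $\mathcal N(0,V)$. In both cases they are iid $\mathcal N(0,V)$ given $X$.

On $\mathcal G$, three errors contribute to (2), each with mean square $O(\varepsilon^2d)$ in the $H$-norm:

- The coupling error has mean square $\|\Omega^{1/2}-I\|_F^2=O(\varepsilon^2d)$.
- Truncation requires $\tilde u_b'H\tilde u_b>d/\varepsilon^2$, so its contribution is at most $(\varepsilon^2/d)\,\mathbb E[(\tilde u_b'H\tilde u_b)^2\mid X]=O(\varepsilon^2d)$.
- Rounding contributes at most $\varepsilon^2d$, because $H\preceq I$.

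The outputs are bounded in terms of $(d,\kappa,\varepsilon)$, so the contribution of $\mathcal G^c$ vanishes uniformly as $n\to\infty$. This proves (2) for small $\varepsilon$ and large $n$.

*3) Standard errors.* Let $B=\lceil d/\varepsilon^2\rceil$ and condition on a design in $\mathcal G$. By a chi-squared tail bound, some vector is truncated with probability at most $Be^{-d/(8\varepsilon^2)}\le0.1$.

By (F1), with probability at least $0.9$, the centered sample covariance of the $H^{1/2}\tilde u_b$ is within $O(\varepsilon)$ of $I$ in spectral norm. Given the $\tilde u_b$, the $d\times B$ matrix of rounding errors has independent centered entries bounded by $\varepsilon$. Its norm is therefore $O(\varepsilon\sqrt B)$ with probability at least $0.9$ (Vershynin, 2018, Theorem 4.4.5). Centering and multiplying by $H^{1/2}$ do not increase this norm.

Hence $\|H^{1/2}\hat VH^{1/2}-I\|=O(\varepsilon)$ with conditional probability at least $0.7$. This gives (3) for small $\varepsilon$ and large $n$. ∎

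**Proof of Corollary 1:** The upper bounds follow from Theorem 3. In part ii, $d\ge U\ge C$ ensures $L\le\lceil d/\varepsilon^2\rceil\le2^d$.

For the lower bounds, take $T=c'\min\{\sqrt\kappa,U/\log^5U\}$ with $c'$ small. If $C$ is large, then $2\le T\le U/2$. Hence $T\Gamma^5\le c'U\le c'd$, and (6) holds.

In part i with $B\le L$, we have $U=d/B$, so condition (a) of Theorem 1 holds.

In the remaining cases, $U=d/L$. Since $\ell,\Gamma\ge1$, we have $\log\kappa\le\ell+2\Gamma\le3\ell\Gamma$. Also, $S+d\le Ld\log\kappa$. Therefore

$$(S+d)\,T\,\Gamma^4\le3Ld\,\ell\,T\,\Gamma^5\le3c'd^2\ell.$$

This is condition (b) of Theorem 1. When $B\le2^d$, it is also the condition of Theorem 2. ∎

## Appendix C: Proof for the Preliminary Result

**Proof of Lemma A1:** Let $\alpha=\lfloor m/2\rfloor$, $m'=m-\alpha$, and $t=\sqrt m/4$. Write $\mathbb P_m$ and $\mathbb P_{m'}$ for the laws of the ordered singular values of standard Gaussian matrices with $q$ columns and with $m$ or $m'$ rows. By (F2),

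$$\frac{d\mathbb P_m}{d\mathbb P_{m'}}=c_*\prod_is_i^\alpha$$

for a constant $c_*$.

Let $\mathcal B=\{s_q\ge t\}$. Since $m'\ge m/2$ and $q\le m/32$, we have $\sqrt{m'}-\sqrt q\ge\sqrt m/2$. By (F1),

$$\mathbb P_{m'}(\mathcal B)\ge1-e^{-m/32}\ge1/2.$$

The function $\varphi=\prod_i\max(s_i,t)^\alpha$ equals $e^{\alpha\Delta}\prod_is_i^\alpha$. On $\mathcal B$, it equals $\prod_is_i^\alpha$. Both $\varphi$ and $\mathbf 1_{\mathcal B}$ are nondecreasing, so (F2) gives

$$\mathbb E_me^{\alpha\Delta}=c_*\mathbb E_{m'}\varphi\le\frac{c_*\mathbb E_{m'}[\varphi\mathbf 1_{\mathcal B}]}{\mathbb P_{m'}(\mathcal B)}=\frac{\mathbb P_m(\mathcal B)}{\mathbb P_{m'}(\mathcal B)}\le2.\qquad∎$$
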